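\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{A Short Achievability Proof for Private Counterfactual Retrieval With Immutable Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In immutable private counterfactual retrieval (I-PCR), a user rejected by a classifier looks for the nearest accepted sample that agrees with their own on a private set of features. The $M$ accepted samples, each with $d$ bounded integer features, are replicated on non-colluding servers that share common randomness. Meel et al.\ solved this problem with two three-server schemes: a two-phase scheme of cost $9(d+M)$, and a single-phase scheme of cost $6d+3M$ that needs a larger field and can leak more of the database. We obtain both achievability results, and their versions with actionability weights, from one short argument. We scale the mutable features so that immutability becomes a congruence, which the user tests with one subtraction. No interpolation or second phase is needed. The resulting scheme uses two servers and one round, and it communicates less than either earlier scheme over that scheme's own field. A user who follows it learns only which samples are viable and how far away those are. In the single-phase regime, it can use more common randomness than the earlier scheme.
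\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant what would have to change for a model to accept them \cite{wachter}. A natural choice is the nearest sample that the model has already accepted. Such advice is useful only if it respects the features that the applicant cannot change. Moreover, the applicant may not want to tell the institution their feature values, or even which features are fixed.

Nomeir et al.\ \cite{pcr} formulated private counterfactual retrieval (PCR) in the replicated-server setting of private information retrieval (PIR) \cite{chor}. Meel et al.\ \cite{ipcr} added a private immutable set and gave a two-phase and a single-phase scheme for the resulting I-PCR problem. The extended version \cite{whatif} states these results as its Theorems 5 and 6, and their weighted forms as its Theorem 8, with the same parameters. We know of no other proof of them. In these schemes, each answer is a polynomial of degree two or more in the server's evaluation point. The proofs expand each polynomial, mask or cancel its interference terms, and invert a Vandermonde matrix. Hiding the non-viable samples takes an adaptive second phase, and adding weights to that phase takes a fourth server.

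In this paper, we replace these constructions with a single one. The single-phase scheme of \cite{ipcr} packs two distances into one number by giving a large weight to the \emph{immutable} features, so that viability is an inequality. We give the large weight to the \emph{mutable} features instead, so that viability is a congruence. Two servers can then each compute one number such that the two numbers have the same last digit, in a suitable base, exactly when the sample is viable. Each server relabels its last digit and uses the original digit to select a one-time pad for the other digit. Equal last digits select the same pad, which cancels, while unequal ones select independent pads. These two cases give both decodability and the exact leakage.

The tools are all known. The pair of additive queries comes from \cite{chor}. Writing a squared distance as an inner product of extended vectors is standard; see, e.g., \cite{du}. Testing equality through a shared random permutation is one of the methods in \cite{fnw}. A pad selected by the value being compared is the usual conditional disclosure of secrets \cite{gikm} for equality; see, e.g., \cite{gkw}. Together, the last two steps form a private simultaneous messages protocol in the sense of \cite{fkn}. Our contribution is the reversal of the weights of \cite{ipcr}, and the observation that these tools then yield both I-PCR results at once. The achievability proof uses no result from the cited works.

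\section{System Model}
We use the model of \cite{ipcr} and include actionability from the start. Let $R,d,M,L_1$ be positive integers, and write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. Each of $N$ non-colluding servers stores the accepted samples $\mathcal{D}=(y_1,\ldots,y_M)$, where $y_i\in[0:R]^d$.

The user holds $U=(x,\mathcal{I},w)$. The sample $x\in[0:R]^d$ is rejected, so $x\neq y_i$ for all $i$. The immutable set $\mathcal{I}\subseteq[d]$ satisfies $|\mathcal{I}|\leq F$ for a public $F$, and the choice $F=d$ imposes no restriction. Each mutable feature $k\in\mathcal{M}=[d]\setminus\mathcal{I}$ has a weight $w(k)\in[L_1]$. The unweighted problem is the case $L_1=1$. Define the integers
\begin{align}
a_i&=\sum_{k\in\mathcal{I}}(y_{i,k}-x_k)^2,\\
b_i&=\sum_{k\in\mathcal{M}}w(k)(y_{i,k}-x_k)^2.
\end{align}
The \emph{viable} samples are those indexed by $\Theta=\{i:a_i=0\}$. Let $T=(T_1,\ldots,T_M)$, where
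\begin{align}
T_i=\begin{cases}b_i,& i\in\Theta,\\ \infty,& i\notin\Theta.\end{cases}
\end{align}
The counterfactual index $\theta^*$ is the first $i$ that minimizes $T_i$. If $\Theta=\emptyset$, we set $\theta^*=\bot$.

The user sends a query $Q_n$ to server $n$. The answer $A_n$ is a function of $Q_n$, $\mathcal{D}$ and the servers' common randomness $Z'$, which is hidden from the user. All parties follow the scheme. The pair $(U,\mathcal{D})$ has an arbitrary distribution, and this pair, $Z'$ and the user's private randomness are mutually independent. A scheme is \emph{achievable} if, for all $n\in[N]$,
\begin{align}
[\text{Decodability}]\quad& H(\theta^*|Q_{[N]},A_{[N]},U)=0,\label{eq_dec}\\
[\text{User Privacy}]\quad& I(U,\theta^*;Q_n,A_n|\mathcal{D})=0.\label{eq_priv}
\end{align}
Its communication cost counts all uploaded and downloaded symbols. What it reveals about the database is measured by
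\begin{align}
[\text{Database Leakage}]\quad I(\mathcal{D};Q_{[N]},A_{[N]}|U).
\end{align}

\section{Achievable Scheme}
\begin{theorem}\label{thm_main}
Let $K=FR^2+1$, $B=L_1R^2d$ and $m=KB$. In the above model, there is an achievable one-round I-PCR scheme with $N=2$ servers whose communication cost is $4d+2M+2$ symbols of $\mathbb{Z}_m$ and whose database leakage is exactly $H(T|U)$.
\end{theorem}

To prove Theorem~\ref{thm_main}, we describe the scheme and then find the distribution of its answers.

\subsection{Queries and Answers}
The user sets $h(k)=1$ for $k\in\mathcal{I}$ and $h(k)=Kw(k)$ for $k\in\mathcal{M}$. With $\circ$ denoting the element-wise product, define the vectors of length $2d+1$
\begin{align}
v&=\big(h,\ -2h\circ x,\ h^{\top}(x\circ x)\big),\\
\phi_i&=\big(y_i\circ y_i,\ y_i,\ 1\big).
\end{align}
Expanding the squares gives
\begin{align}\label{eq_inner}
v^{\top}\phi_i=\sum_{k=1}^d h(k)(y_{i,k}-x_k)^2=a_i+Kb_i.
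\end{align}
The user draws $Z$ uniformly from $\mathbb{Z}_m^{2d+1}$ and sends
\begin{align}
Q_1=Z,\qquad Q_2=Z+v \pmod m.
\end{align}

For each $i\in[M]$, the servers share a permutation $\tau_i$ of $[0:K-1]$ and pads $S_i(0),\ldots,S_i(K-1)\in[0:B-1]$, all uniform and independent. Server $n$ computes $Q_n^{\top}\phi_i \bmod m$ and splits it into a low and a high digit,
\begin{align}\label{eq_digits}
Q_n^{\top}\phi_i \bmod m=r_n+Kj_n,
\end{align}
where $r_n\in[0:K-1]$ and $j_n\in[0:B-1]$ depend on $i$. It relabels the low digit, pads the high digit, and returns
\begin{align}\label{eq_answer}
A_n(i)=\tau_i(r_n)+K\big((j_n+S_i(r_n))\bmod B\big).
\end{align}
Each server receives $2d+1$ symbols and sends $M$ symbols, which gives the stated cost.

\subsection{Decodability, Privacy and Leakage}
Fix $U$, $\mathcal{D}$ and $Z$. By \eqref{eq_inner}--\eqref{eq_digits},
\begin{align}\label{eq_diff}
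(r_2-r_1)+K(j_2-j_1)\equiv a_i+Kb_i \pmod m.
\end{align}
Hence $r_2-r_1\equiv a_i \pmod K$. Since $0\leq a_i\leq FR^2<K$, we have $r_1=r_2$ if and only if $i\in\Theta$. There are two cases.
\begin{itemize}
\item If $i\in\Theta$, both servers use the same label and the same pad. These are uniform and independent, so $A_1(i)$ is uniform on $\mathbb{Z}_m$. By \eqref{eq_diff}, $A_2(i)\equiv A_1(i)+KT_i \pmod m$.
\item If $i\notin\Theta$, the labels form a uniform pair of distinct digits, and the servers use two independent uniform pads. Thus $(A_1(i),A_2(i))$ is uniform over all pairs in $\mathbb{Z}_m^2$ that are incongruent modulo $K$.
\end{itemize}

\paragraph{Decodability} The user computes $A_2(i)-A_1(i)$ modulo $m$ and takes its representative $\Delta_i$ in $[1:m]$. If $i\notin\Theta$, then $K$ does not divide $\Delta_i$. If $i\in\Theta$, then $1\leq T_i\leq B$, where the lower bound holds because $y_i\neq x$, and so $\Delta_i=KT_i$. The user therefore recovers $T$ and $\theta^*$, which proves \eqref{eq_dec}.

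\paragraph{User privacy} Given $(U,\mathcal{D},Z')$, each $Q_n$ is uniform, so $(Q_n,Z')$ is independent of $(U,\mathcal{D})$. Once $\mathcal{D}$ is fixed, $A_n$ is a function of $(Q_n,Z')$ and $\theta^*$ is a function of $U$. This proves \eqref{eq_priv}.

\paragraph{Database leakage} Given $(U,\mathcal{D},Z)$, the $M$ answer pairs are independent, and by the two cases, the distribution of the $i$th pair depends only on $T_i$. The queries are functions of $(U,Z)$, and $Z$ is independent of $(U,\mathcal{D})$. Thus, given $U$, the queries and answers depend on $\mathcal{D}$ only through $T$. They also determine $T$, so
\begin{align}
I(\mathcal{D};Q_{[2]},A_{[2]}|U)=I(T;Q_{[2]},A_{[2]}|U)=H(T|U).
\end{align}
This completes the proof of Theorem~\ref{thm_main}. \hfill$\blacksquare$

\begin{remark}
For the $\ell_p$ norm with $p$ even, replace the squares by $p$th powers in $a_i$, $b_i$, $K$ and $B$. Let $\phi_i$ list $1$ and the first $p$ powers of each feature, and obtain $v$ from the binomial theorem. The same proof then gives a two-server scheme of cost $2(pd+1+M)$.
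\end{remark}

\section{Comparison With the Earlier Schemes}
Table~\ref{tab_compare} lists the achievability results of \cite{ipcr,whatif}. They are stated for primes $q$ in one of two regimes:
\begin{itemize}
\item[(A)] $q>L_1R^2d$, with no restriction on $\mathcal{I}$;
\item[(B)] $q>F(L-1)R^2+L_1R^2d$ for an integer $L>L_1R^2d$, with $|\mathcal{I}|\leq F$.
\end{itemize}
We now check that Theorem~\ref{thm_main} implies each of them.

\begin{table}[t]
\centering
\caption{Servers, rounds and cost in symbols of $\mathbb{F}_q$.}
\label{tab_compare}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & Regime & $N$ & Rounds & Cost\\
\hline
Two-phase \cite{ipcr}, $L_1=1$ & (A) & 3 & 2 & $9d+9M$\\
Two-phase \cite{ipcr}, any $L_1$ & (A) & 4 & 2 & $14d+11M$\\
This paper, any $L_1$ & (A) & 2 & 1 & $8d+4M+4$\\
\hline
Single-phase \cite{ipcr}, any $L_1$ & (B) & 3 & 1 & $6d+3M$\\
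This paper, any $L_1$ & (B) & 2 & 1 & $4d+2M+2$\\
\hline
\end{tabular}
\end{table}

\subsection{Communication Cost and Field Size}
\begin{corollary}\label{cor_fields}
In the above model, I-PCR is achievable with two servers, one round and leakage $H(T|U)$, at a cost of $8d+4M+4$ symbols of $\mathbb{F}_q$ in regime (A) and $4d+2M+2$ symbols of $\mathbb{F}_q$ in regime (B).
\end{corollary}

\begin{IEEEproof}
In regime (A), take $F=d$. Then $K\leq B+1\leq q$, so $m<q^2$ and each symbol of $\mathbb{Z}_m$ can be sent as two symbols of $\mathbb{F}_q$. In regime (B), we have $B\leq L-1$, so
\begin{align}
m=FR^2B+B\leq F(L-1)R^2+L_1R^2d<q,
\end{align}
and one symbol of $\mathbb{F}_q$ suffices.
\end{IEEEproof}

For all $d,M\geq1$, we have $8d+4M+4<9d+9M<14d+11M$ and $4d+2M+2<6d+3M$. Further servers can be left idle. Hence Corollary~\ref{cor_fields} gives every earlier result in Table~\ref{tab_compare}, over the same field and at a strictly lower cost.

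\subsection{Database Leakage}
If a scheme lets the user compute $T$, then data processing gives
\begin{align}\label{eq_lower}
I(\mathcal{D};Q_{[N]},A_{[N]}|U)\geq I(\mathcal{D};T|U)=H(T|U).
\end{align}
Both schemes of \cite{ipcr} work by delivering $\Theta$ and the distances of the samples in $\Theta$, that is, by delivering $T$. Our scheme meets \eqref{eq_lower} with equality, so it leaks no more than either of them under any distribution of $(U,\mathcal{D})$. Indeed, $H(T|U)=H(\Theta|U)+H(T|U,\Theta)$ is the leakage that the analysis in \cite[Sec.~IV-D]{ipcr} assigns to the two-phase scheme. That leakage is therefore available at less than the single-phase cost.

\begin{remark}
This comparison is with the two-phase scheme when both phases are run. The description in \cite{ipcr} also permits stopping after the first phase when $|\Theta|\leq1$, which would withhold one distance when $|\Theta|=1$. However, a server would then see whether $|\Theta|\leq1$, which in general violates \eqref{eq_priv}.
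\end{remark}

\subsection{Common Randomness}
The model places no limit on common randomness. Our scheme uses one permutation and $K$ pads per sample, whereas the unweighted two-phase and single-phase schemes use five and two field symbols, respectively.

In regime (A), the excess is easy to remove. The proof of Theorem~\ref{thm_main} holds for any $K>FR^2$ and $B\geq L_1R^2d$, and it evaluates $\tau_i$ and $S_i$ at no more than two points. We may therefore take $K=B=q$, let $\tau_i$ be a uniform invertible affine map of $\mathbb{F}_q$, and let $S_i$ be an independent uniform affine map. At any two points, these have the same distribution as a uniform permutation and independent uniform pads. This takes four field symbols per sample and leaves the cost and the leakage unchanged. We claim no such saving in regime (B).

\section{Numerical Example}
Take $R=d=M=F=3$ and $L_1=1$, the parameters used in \cite[Sec.~V]{ipcr}. Then $K=28$, $B=27$ and $m=756$. Over $\mathbb{F}_{757}$, our scheme sends $20$ symbols and the single-phase scheme sends $27$. Over $\mathbb{F}_{29}$, it sends $40$ symbols and the two-phase scheme sends $54$.\footnote{We do not use or recompute the leakage values in \cite[Table~I]{ipcr}. For $\mathcal{I}=\emptyset$, both earlier schemes as described deliver all $M$ distances, as does ours, although that table lists two different values for this case.}

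For a sample run, let $x=(1,2,0)$ and $\mathcal{I}=\{1\}$, and let $y_1=(1,3,1)$, $y_2=(2,2,0)$ and $y_3=(1,0,1)$. The values of \eqref{eq_inner} are $56$, $1$ and $140$. Suppose that $Z=(0,\ldots,0,100)$. Server 1 obtains the digits $(r_1,j_1)=(16,3)$ for every sample, and server 2 obtains $(16,5)$, $(17,3)$ and $(16,8)$.

For $y_1$ and $y_3$, the pads cancel, and the user finds $T_1=56/28=2$ and $T_3=140/28=5$. For $y_2$, the servers use the independent pads $S_2(16)$ and $S_2(17)$, and the user learns only that this sample is not viable. Hence $\theta^*=1$.

\end{document}
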